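\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\Sys}{\mathfrak S}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\artanh}{artanh}

\title{The Critical Diffusivity of the Entropic Sheaf Laplacian:\\ An Exact Threshold for Global Counterfactual Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

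\begin{abstract}
Wu, Xie and Li proposed to reconcile the mechanisms of a causal graph by running the Entropic Wasserstein Sheaf Laplacian, a system of Fokker--Planck equations coupled through Sinkhorn potentials. We determine exactly when this flow is guaranteed to find the global optimum. For every weighted graph and every choice of bounds on the strength of its edges, we give a finite-dimensional formula for a critical diffusivity $\tau_c$. If $\tau\ge\tau_c$, every admissible system has a unique equilibrium, and the free energy converges exponentially fast from every initial condition. If $\tau<\tau_c$, some admissible system traps an open set of initial conditions at non-optimal equilibria. For every $\tau>0$, each trajectory converges to a single equilibrium. These results need only Lipschitz mechanisms. For smooth costs and $\tau>\tau_c$, we also prove that the algorithm with $N$ particles and step $h$ has long-time mean squared error $O(N^{-1}+h^2)$ per node in a negative Sobolev norm, with a constant independent of the size of the graph.
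\end{abstract}

\section{Introduction and Motivating Example}

Wu, Xie and Li \cite{WXL} place a probability measure at each node of a causal graph and charge each edge an entropic transport cost for violating its mechanism. Their main theorem derives a coupled Fokker--Planck system intended to lead to an optimal compromise. They assert weak convergence to a stationary state on the basis of an energy dissipation identity. Dissipation alone does not show that a trajectory has a limit, that the limit is a global optimum, or that it is approached at any particular speed.

Their running example, the triangle $A\to B\to C$, $A\to C$, shows what is at stake. Give the edges unit weights and the costs $\frac12|\Phi_e(x)-y|^2$, and suppose the state spaces have diameter at most $D$. Write $\eps$ for the entropic regularization and $\tau$ for the diffusivity. We will prove that the flow finds the global optimum, for all such spaces, mechanisms and initial conditions, if and only if
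\begin{equation}\label{eq:triangle}
\tau\ \ge\ \eps\bigl(1-e^{-D^2/(2\eps)}\bigr).
\end{equation}
The equation in \cite{WXL} has $\tau=\eps/2$, so it carries this guarantee precisely when $D^2\le2\eps\log2$. The particle algorithm in the same paper has $\tau=\eps$, which satisfies \eqref{eq:triangle} for every $D$. On a graph with two independent cycles, even $\tau=\eps$ can fail.

Theorem~\ref{thm:main} gives the exact threshold for all graphs and weights, together with convergence on both sides of it. The main tool is a second-order counterpart of the pullback lemma of \cite{WXL}. It bounds the Hessian of each transport cost by that of a two-point model. We then show that thin closed curves reproduce the two-point model, so the bound cannot be improved. Theorem~\ref{thm:particles} transfers the convergence to the discrete algorithm. No result of \cite{WXL} is used in the proofs.

\section{Related Work}

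\textbf{Gradient Flows of Entropic Transport.}
Carlier, Chizat and Laborde \cite{CCL} proved well-posedness and exponential convergence for one, possibly multi-marginal, transport term on convex domains at $\tau=\eps$. Chizat, Zhang, Heitz and Schiebinger \cite{CZHS} studied paths with a convex data term. In our normalization, they obtain exponential convergence for $\tau>\eps$ and use annealing to reach $\tau=\eps$. They leave the long-time analysis of the discrete algorithm open. The strongest general result we know is due to Chizat, Colombo and Fern\'andez-Real \cite{CCF}. They define a critical diffusivity as the least one that makes the free energy convex. On the torus they prove an exponential rate, linear in the gap, above this value, and a rate $O(1/t)$ at it. They also apply their theory to trajectory inference. We compute the worst-case critical value for transport energies on any graph, prove that it is also the threshold for global convergence, and retain an exponential rate at the threshold. For a unit-weight edge it is below $\eps/2$, and for a unit-weight path on $n$ nodes it is below $\eps(n-1)/n$.

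\textbf{Bethe Free Energies.}
On finite state spaces our functional is a fractional Bethe free energy \cite{WH}, minimized over the edge marginals. Loh and Wibisono \cite{LW} characterized concavity of the corresponding entropy. Their condition does not involve the costs and reads $\tau\ge\eps\rho$ in the notation of Lemma~\ref{lem:Lambda}. Our threshold is strictly smaller, and tends to theirs as the interactions become infinitely strong. In the ordinary Bethe case (unit weights, $\tau=\eps$), cost-dependent sufficient conditions for uniqueness are due to Mooij and Kappen \cite{MK} and to Watanabe and Fukumizu \cite{WF}. The idea of controlling the Hessian through edge correlations comes from \cite{WF}, which also shows that convexity for all costs is tied to having at most one cycle. For unit weights, the matrix $I-Q(\sigma)$ below is the Bethe Hessian \cite{WF,SKZ}. What we add is a necessary and sufficient condition for all weights and diffusivities, on continuous state spaces, and its consequences for the flow.

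\textbf{Mean-Field Langevin Dynamics.}
We use the Gibbs measures introduced for convex energies by Nitanda, Wu and Suzuki \cite{NWS} and Chizat \cite{Chi}. Uniform-in-time particle estimates for convex energies appear in \cite{CRW,SWN}; our energy is in general not convex. Convergence without convexity follows Simon's method \cite{Sim}, which Choi, Jeong and Seo \cite{CJS} developed for McKean--Vlasov equations. Combining a contraction with a finite-time error estimate is a standard route to bounds uniform in time; see \cite{SS}.

\section{Mathematical Preliminaries}

\subsection{Regularity Assumptions}

Fix $\eps>0$ and a finite directed graph $G=(V,E)$ with weights $\omega_e>0$. We assume that $G$ has at least one edge, has no self-loops, and is connected as an undirected graph. Acyclicity is not needed.

\begin{assumption}[Systems]\label{ass}
Each node carries a smooth, compact, connected Riemannian manifold $M_v$ of positive dimension and without boundary, with normalized volume $m_v$. Each edge $e=(u,v)$ carries a Lipschitz cost $c_e:M_u\times M_v\to\R$. We call these data a \emph{system}.
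\end{assumption}

For $\theta\in(0,1)^E$ put $r_e=4\artanh\theta_e$. Let $\Sys(\theta)$ be the class of systems such that, for all edges and points,
\begin{equation}\label{eq:cross}
c_e(x,y')+c_e(x',y)-c_e(x,y)-c_e(x',y')\le\eps r_e .
\end{equation}
Every system belongs to some $\Sys(\theta)$.

\begin{remark}[Causal Mechanisms]
A Lipschitz mechanism $\Phi_e:M_u\to M_v$ gives the cost $\frac12\operatorname{dist}(\Phi_e(x),y)^2$. Invertibility is not required. If $M_v$ lies in a Euclidean space with diameter at most $D_v$ and we use the ambient distance, the left side of \eqref{eq:cross} equals $\langle\Phi_e(x)-\Phi_e(x'),y-y'\rangle$. We may then take
\begin{equation}\label{eq:diam}
\theta_e=\tanh\bigl(D_v^2/(4\eps)\bigr),\qquad e=(u,v).
\end{equation}
\end{remark}

\subsection{Sinkhorn Potentials}

Let $c$ be a Lipschitz cost on a product $X\times Y$ of compact metric spaces. For probability measures $\mu,\nu$, set
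\[
T(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi+\eps\KL(\pi|\mu\otimes\nu).
\]
We use the standard duality theorem \cite{DG,CCL}. There are continuous $\varphi,\psi$, unique up to $(\varphi+a,\psi-a)$, for which $p=\exp(\varphi(x)+\psi(y)-c(x,y)/\eps)$ satisfies
\begin{equation}\label{eq:sch}
\int p(x,y)\,d\nu(y)=1\ \text{ for all }x,\qquad \int p(x,y)\,d\mu(x)=1\ \text{ for all }y.
\end{equation}
Moreover $T=\eps(\int\varphi\,d\mu+\int\psi\,d\nu)$. By \eqref{eq:sch}, the oscillations and Lipschitz constants of $\eps\varphi$ and $\eps\psi$ are at most those of $c$. By Arzel\`a--Ascoli and uniqueness, weak convergence of the marginals implies convergence of $T$, and uniform convergence of $p$ and of the potentials modulo constants. We write
\[
Pb(x)=\int p(x,y)b(y)\,d\nu(y),\qquad P^*a(y)=\int p(x,y)a(x)\,d\mu(x),\qquad A(a,b)=(Pb,P^*a).
\]

\subsection{The Flow and Its Free Energy}

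For a family $\mu=(\mu_v)$ of probability measures, define
\[
\E(\mu)=\sum_{e=(u,v)}\omega_eT_e(\mu_u,\mu_v),\qquad H(\mu|\nu)=\sum_v\KL(\mu_v|\nu_v),\qquad \F(\mu)=\E(\mu)+\tau H(\mu|m).
\]
We identify measures with their densities with respect to $m_v$. Put $\langle f,\mu\rangle=\sum_v\int f_v\,d\mu_v$ and $\|\mu-\nu\|^2=\sum_v\|\mu_v-\nu_v\|_1^2$, where $\|\cdot\|_1$ is the mass of the total variation. Pinsker's inequality reads $\|\mu-\nu\|^2\le2H(\mu|\nu)$. The flow is
\begin{equation}\label{eq:flow}
\partial_t\mu_v=\nabla\cdot(\mu_v\nabla U_v[\mu])+\tau\Delta\mu_v,\qquad
U_v[\mu]=\eps\sum_{e=(v,\cdot)}\omega_e\varphi_e+\eps\sum_{e=(\cdot,v)}\omega_e\psi_e .
\end{equation}
When $c_e$ comes from a mechanism, $\varphi_e$ factors through $\Phi_e$, and $\eps\varphi_e$ is the pulled-back potential of \cite{WXL}. Their equation is thus \eqref{eq:flow} with $\tau=\eps/2$. We count each edge once in $\E$, as that equation requires. The functional it dissipates is $\F$, and \emph{optimal} will always mean minimizing $\F$.

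A \emph{solution} is a weakly continuous curve of probability measures that has densities for $t>0$ and satisfies \eqref{eq:flow} in distributions. Define the Gibbs family $\hat\mu$ by $\hat\mu_v\propto e^{-U_v[\mu]/\tau}m_v$. We call $\mu$ an \emph{equilibrium} if $\mu=\hat\mu$.

\section{The Second Variation and the Critical Diffusivity}

\subsection{The Second Variation on One Edge}

In this subsection $c$ satisfies \eqref{eq:cross} with a constant $r>0$, and $\theta=\tanh(r/4)$. Let $\eta(\mu,\nu)$ be the larger of
\[
\max_{x,x'}\tfrac12\int|p(x,y)-p(x',y)|\,d\nu(y),\qquad \max_{y,y'}\tfrac12\int|p(x,y)-p(x,y')|\,d\mu(x).
\]
Both $P$ and $P^*$ multiply oscillations by at most $\eta$. The bound $\eta\le\theta$ below is the classical Birkhoff--Hopf estimate \cite{Hopf}. We include a proof because we need its strict form.

\begin{lemma}[Correlation Bound]\label{lem:corr}
We have $p\le e^r$ and $\eta\le\theta$. The norm of $P$ between the mean-zero spaces $L^2_0(\nu)$ and $L^2_0(\mu)$ is at most $\eta$. If $X,Y$ are connected and $\mu,\nu$ have full support, then $\eta<\theta$.
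\end{lemma}

\begin{proof}
By \eqref{eq:cross}, $p(x,y)p(x',y')\le e^rp(x,y')p(x',y)$. Integrating in $(x',y')$ gives $p\le e^r$.

Fix $x,x'$. The function $R=p(x,\cdot)/p(x',\cdot)$ has mean one under $\lambda=p(x',\cdot)\nu$. Its minimum $a$ and maximum $b$ satisfy $a\le1\le b\le e^ra$. We must bound $\int(R-1)_+\,d\lambda$, which vanishes if $a=b$. Otherwise convexity gives $(R-1)_+\le(b-1)(R-a)/(b-a)$, so
\[
\int(R-1)_+\,d\lambda\le\frac{a+b-ab-1}{b-a}\le\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\le\theta .
\]
Under the additional hypotheses, $a<1<b$ and the open set $\{a<R<b\}$ has positive mass. The convexity bound is strict on that set. The same argument applies with $X$ and $Y$ exchanged, and the maxima defining $\eta$ are attained.

Finally, $P$ is compact. If its norm $\sigma$ on $L_0^2(\nu)$ is positive, then $P^*Pf=\sigma^2f$ for some nonzero $f$ of mean zero. This equation provides a continuous nonconstant version of $f$ for which it holds everywhere. Hence $\sigma^2\osc f\le\eta^2\osc f$.
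\end{proof}

For $|\sigma|<1$ define
\begin{equation}\label{eq:q}
q_\sigma(s,t)=\frac{2\sigma st-\sigma^2(s^2+t^2)}{1-\sigma^2}
=s^2-\frac{(s-\sigma t)^2}{1-\sigma^2}
=\frac{\sigma(s^2+t^2)}{1+\sigma}-\frac{\sigma(s-t)^2}{1-\sigma^2}.
\end{equation}

\begin{lemma}[Second Variation]\label{lem:second}
The cost $T$, and the potentials modulo constants, extend real-analytically to a total-variation neighborhood of $(\mu,\nu)$ among signed measures of mass one. In a direction $(\dot\mu,\dot\nu)$ with both masses zero, $\dot T=\eps(\int\varphi\,d\dot\mu+\int\psi\,d\dot\nu)$ and, modulo constants,
\begin{equation}\label{eq:lin}
\dot\varphi+P\dot\psi=-\int p(\cdot,y)\,d\dot\nu(y),\qquad
\dot\psi+P^*\dot\varphi=-\int p(x,\cdot)\,d\dot\mu(x).
\end{equation}
If $\dot\mu=a\mu$ and $\dot\nu=b\nu$ with $a,b$ bounded, then for some $\sigma\in[0,\eta(\mu,\nu)]$,
\begin{equation}\label{eq:hess}
\ddot T\ge-\eps\,q_\sigma\bigl(\|a\|_{L^2(\mu)},\|b\|_{L^2(\nu)}\bigr).
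\end{equation}
\end{lemma}

\begin{proof}
As in \cite{CCL}, we apply the implicit function theorem to
\[
\Bigl(\varphi+\log\int e^{\psi-c/\eps}d\nu,\ \ \psi+\log\int e^{\varphi-c/\eps}d\mu\Bigr)=0
\quad\text{in }C(X)/\R\times C(Y)/\R .
\]
For probability measures this is equivalent to \eqref{eq:sch}, because the two constants agree by Fubini's theorem. The left side is analytic. Its derivative in $(\varphi,\psi)$ is $I+A$, which is invertible because $A$ contracts oscillations. This proves analyticity of the potentials and \eqref{eq:lin}. For any representatives,
\[
T/\eps=\int\varphi\,d\mu+\int\psi\,d\nu-\log\iint e^{\varphi+\psi-c/\eps}\,d\mu\,d\nu .
\]
This expression is analytic and is stationary in $(\varphi,\psi)$. Together with \eqref{eq:sch}, this gives the formula for $\dot T$.

Put $z=(a,b)\in L^2_0(\mu)\oplus L^2_0(\nu)$. On this space $A$ is self-adjoint with norm at most $\eta$. By \eqref{eq:lin}, the centered pair $(\dot\varphi,\dot\psi)$ equals $-(I+A)^{-1}Az$. Therefore
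\begin{equation}\label{eq:exact}
\ddot T/\eps=\langle z,(I+A)^{-1}z\rangle-\|z\|^2
=\sup_w\bigl\{2\langle z,w\rangle-\langle w,(I+A)w\rangle\bigr\}-\|z\|^2 .
\end{equation}
Let $s,t$ be the norms of $a,b$. If $st=0$, the choice $w=z$ proves \eqref{eq:hess} with $\sigma=0$. Otherwise restrict $w$ to the span of $(a/s,0)$ and $(0,b/t)$. In this basis the form $I+A$ has diagonal entries $1$ and off-diagonal entry $\sigma'=\langle a,Pb\rangle/(st)$. The restricted supremum is $(s^2+t^2-2\sigma'st)/(1-\sigma'^2)$. Thus $\ddot T/\eps\ge-q_{\sigma'}(s,t)\ge-q_{|\sigma'|}(s,t)$, and $|\sigma'|\le\eta$.
\end{proof}

For a system in $\Sys(\theta)$, define
\[
B=\max_v\sum_{e\ni v}\omega_e\osc c_e,\qquad L=\eps\max_v\sum_{e\ni v}\frac{\omega_e\exp(r_e)}{1-\theta_e}.
\]
By Lemma~\ref{lem:second}, $U$ is the first variation of $\E$. It has the following two properties.
\begin{enumerate}
\item[(U1)] $\osc U_v[\mu]\le B$, and $\Lip U_v[\mu]\le B'$ for a constant $B'$. Modulo constants, $U$ is continuous from the weak to the uniform topology.
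\item[(U2)] $\bigl(\sum_v\osc(U_v[\mu]-U_v[\nu])^2\bigr)^{1/2}\le L\|\mu-\nu\|$. The same holds for Lipschitz seminorms, with another constant.
\end{enumerate}
Property (U1) follows from Section~3.2. For (U2), equation \eqref{eq:lin} gives $\osc\dot\varphi\le\theta\osc\dot\psi+e^r\|\dot\nu\|_1$ and its symmetric counterpart. Hence
\[
\osc\dot\varphi\le e^r\,\frac{\theta\|\dot\mu\|_1+\|\dot\nu\|_1}{1-\theta^2},
\]
and symmetrically for $\dot\psi$. Integrate along the segment between the two families and sum over edges. The resulting matrix of coefficients is symmetric and nonnegative, with row sums at most $L$, so its norm is at most $L$. The Lipschitz bound follows by inserting the oscillation bounds into \eqref{eq:lin}, since $p$ is uniformly Lipschitz.

\subsection{The Critical Diffusivity}

\begin{definition}[Critical Diffusivity]
For $\sigma\in[0,1)^E$, let $Q(\sigma)$ be the symmetric $V\times V$ matrix with $x^\top Q(\sigma)x=\sum_{e=(u,v)}\omega_eq_{\sigma_e}(x_u,x_v)$. Set
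\[
\Lambda(\theta)=\max_{0\le\sigma_e\le\theta_e}\lambda_{\max}\bigl(Q(\sigma)\bigr),\qquad \tau_c=\eps\Lambda(\theta).
\]
\end{definition}

\begin{lemma}[Properties of the Threshold]\label{lem:Lambda}
Let $\rho=\max_{\emptyset\ne S\subset V}\omega(E(S))/|S|$, where $E(S)$ is the set of edges with both ends in $S$. Let $\theta_{\min}=\min_e\theta_e$.
\begin{enumerate}
\item[(i)] If $0\le\theta'_e<\theta_e$ for every $e$, then $\Lambda(\theta')<\Lambda(\theta)$.
\item[(ii)] $\dfrac{2\theta_{\min}}{1+\theta_{\min}}\,\rho\le\Lambda(\theta)<\rho$.
\item[(iii)] If all weighted degrees equal $d$ and all $\theta_e$ equal $\theta$, then $\Lambda=d\theta/(1+\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the lower bound in (ii), take $x=\mathbf 1_S$, with $\sigma_e=\theta_{\min}$ on $E(S)$ and $\sigma_e=0$ elsewhere. In particular $\Lambda(\theta)>0$.

Suppose (i) fails. Then $\Lambda(\theta)=x^\top Q(\sigma)x$ for some $\sigma\le\theta'$ and some unit vector $x$, which we may take nonnegative. Choose $v$ with $s=x_v$ maximal. Consider an edge $e$ at $v$, and let $t$ be the value of $x$ at its other end. We have
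\[
\partial_\sigma q_\sigma(s,t)=\frac{2(s-\sigma t)(t-\sigma s)}{(1-\sigma^2)^2},\qquad
\partial_sq_\sigma(s,t)=\frac{2\sigma(t-\sigma s)}{1-\sigma^2}.
\]
Since $\sigma_e<\theta_e$, maximality makes the first derivative nonpositive at $\sigma_e$. As $s-\sigma_et>0$, we get $t\le\sigma_es$, so the second is nonpositive too. Summing over the edges at $v$ gives $(Q(\sigma)x)_v\le0$. But $x$ is a top eigenvector, so $(Q(\sigma)x)_v=\Lambda(\theta)x_v>0$. This contradiction proves (i).

By \eqref{eq:q} and symmetry, $q_\sigma(s,t)\le\min(s^2,t^2)$. The level-set argument for densest subgraphs \cite{Cha} now gives
\[
x^\top Q(\sigma)x\le\int_0^\infty\omega\bigl(E(\{v:x_v^2>a\})\bigr)\,da\le\rho|x|^2 .
\]
So $\Lambda\le\rho$ on all of $(0,1)^E$, and (i) makes this strict. Part (iii) follows from the last expression in \eqref{eq:q}, with equality for constant $x$ and $\sigma=\theta$.
\end{proof}

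The maximization over $\sigma$ cannot be omitted. If all $\sigma_e$ are equal and tend to one, the last expression in \eqref{eq:q} shows that $\lambda_{\max}(Q(\sigma))\to\omega(E)/|V|$. For $K_4$ with a pendant edge and unit weights, this limit is $7/5$, whereas $\Lambda\to3/2$. Weakening an edge can therefore raise the top eigenvalue.

Let $\alpha_0>0$ be a common log-Sobolev constant of the $m_v$, so that $2\alpha_0\KL(\nu|m_v)\le\int|\nabla\log\nu|^2d\nu$. Put $\alpha=\alpha_0e^{-B/\tau}$.

\begin{theorem}[Exact Threshold for the Entropic Sheaf Laplacian]\label{thm:main}
Let $\theta\in(0,1)^E$ and $\tau>0$.
\begin{enumerate}
\item[(a)] For every system and every initial family $\mu_0$, equation \eqref{eq:flow} has a unique global solution. There is an equilibrium $\mu^\infty$ such that $H(\mu_t|\mu^\infty)\to0$.
\item[(b)] If $\tau\ge\tau_c$, every system in $\Sys(\theta)$ has exactly one equilibrium $\mu^*$. It minimizes $\F$, and for $0\le t_0\le t$,
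\begin{equation}\label{eq:rate}
\F(\mu_t)-\F(\mu^*)\le e^{-\kappa(t-t_0)}\bigl(\F(\mu_{t_0})-\F(\mu^*)\bigr),\qquad
\kappa=\frac{2\alpha\tau^2}{\tau+L/2+L^2/(4\delta)} .
\end{equation}
The right side is finite for $t_0>0$. If $\tau>\tau_c$, one may take $\delta=\tau-\tau_c$, and then $\delta H(\mu_t|\mu^*)\le\F(\mu_t)-\F(\mu^*)$ for $t>0$. If $\tau=\tau_c$, \eqref{eq:rate} holds with some $\delta>0$ depending on the system.
\item[(c)] If $\tau<\tau_c$, there are a system in $\Sys(\theta)$ with smooth costs and a nonempty set of positive continuous initial densities, open in the uniform norm, from which the flow converges to equilibria with $\F>\min\F$. If $\theta$ has the form \eqref{eq:diam}, the $M_v$ can be closed curves in $\R^3$ of diameter at most $D_v$, with $c_e=\frac12|\Phi_e(x)-y|^2$ and every $\Phi_e$ a smooth diffeomorphism.
\end{enumerate}
\end{theorem}

The three parts are proved in Sections~\ref{sec:a}, \ref{sec:b} and \ref{sec:c}.

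\begin{corollary}[Explicit Criteria]
\leavevmode
\begin{enumerate}
\item[(i)] Suppose all weighted degrees equal $d$. Global convergence to the optimum holds for all quadratic-cost systems of Euclidean diameter at most $D$ if and only if $\tau\ge\frac{\eps d}{2}(1-e^{-D^2/(2\eps)})$.
\item[(ii)] On any graph, it holds for all systems if and only if $\tau\ge\eps\rho$. For unit weights and $\tau=\eps$, this means that the first Betti number of $G$ is at most one. For unit weights and $\tau=\eps/2$, it means that $G$ is a single edge.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:Lambda}(iii) and the identity $2\tanh a/(1+\tanh a)=1-e^{-2a}$. For (ii), let $\theta_{\min}\to1$ in Lemma~\ref{lem:Lambda}(ii). If the Betti number is at most one, then $|E(S)|\le|S|$ for every $S$. Otherwise $|E|>|V|$. Finally, a single edge has $\rho=1/2$, and two adjacent edges force $\rho\ge2/3$.
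\end{proof}

\section{Energy Dissipation and Convergence to a Single Equilibrium}\label{sec:a}

Define the dissipation $\D(\mu)=\tau^2\sum_v\int|\nabla\log(\mu_v/\hat\mu_v)|^2\,d\mu_v$. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}[Well-Posedness and Dissipation]\label{lem:wp}
Equation \eqref{eq:flow} has a unique global solution from every $\mu_0$. Its densities are positive and continuous for $t>0$. The function $\F(\mu_t)$ is nonincreasing on $[0,\infty)$. It is locally absolutely continuous on $(0,\infty)$, with derivative $-\D(\mu_t)$. Moreover, $\F$ has a minimizer, and every minimizer is an equilibrium.
\end{lemma}

We record several estimates that need no convexity. Multiplying a measure by $e^{-f}$ and renormalizing changes its log-Sobolev constant by a factor of at most $e^{\osc f}$ \cite{HS}. Hence
\begin{equation}\label{eq:lsi}
\D(\mu)\ge2\alpha\tau^2H(\mu|\hat\mu).
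\end{equation}
Put $R(\nu,\mu)=\E(\nu)-\E(\mu)-\langle U[\mu],\nu-\mu\rangle$. A signed measure $\lambda$ of mass zero satisfies $|\int f\,d\lambda|\le\frac12\osc f\,\|\lambda\|_1$. So (U2) gives $|R(\nu,\mu)|\le\frac L4\|\nu-\mu\|^2$. By the definition of $\hat\mu$, we have $\F(\mu)-\F(\hat\mu)=\tau H(\mu|\hat\mu)-R(\hat\mu,\mu)$. Therefore
\begin{equation}\label{eq:gibbs}
|\F(\mu)-\F(\hat\mu)|\le(\tau+L/2)\,H(\mu|\hat\mu).
\end{equation}
Similarly, for every equilibrium $\nu$,
\begin{equation}\label{eq:eq}
\F(\mu)-\F(\nu)=\tau H(\mu|\nu)+R(\mu,\nu)\le(\tau+L/2)\,H(\mu|\nu).
\end{equation}

We use the following case of the \L ojasiewicz--Simon inequality \cite[Theorem 2]{FM}. Let $\mathcal X$ be a Banach space, embedded in its dual by a continuous inner product. Let $f$ be a $C^2$ function near $0$ whose gradient $\mathcal N$ for this inner product is a real-analytic map into $\mathcal X$. Suppose that $\mathcal N(0)=0$ and that $\mathcal N'(0)$ is Fredholm of index zero. Then $|f(w)-f(0)|^\gamma\le C\|\mathcal N(w)\|_{\mathcal X}$ near $0$, for some $C$ and some $\gamma\in[1/2,1)$.

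\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
\textbf{Step 1: A limit point.}
Since $\F$ is bounded below, $\int_1^\infty\D(\mu_t)\,dt<\infty$. Choose $t_n\to\infty$ such that $\D(\mu_{t_n})\to0$ and $\mu_{t_n}$ converges weakly to some $\mu^\infty$. By (U1), $\hat\mu_{t_n}$ converges uniformly to the Gibbs family of $\mu^\infty$. By \eqref{eq:lsi}, $\|\mu_{t_n}-\hat\mu_{t_n}\|\to0$. So $\mu^\infty$ is an equilibrium. By \eqref{eq:gibbs}, $g(t)=\F(\mu_t)-\F(\mu^\infty)$ decreases to zero.

\textbf{Step 2: A gradient inequality in a weak neighborhood.}
Let $\mathcal X$ consist of families of continuous functions of $m_v$-mean zero, with the uniform norm and the $L^2(m)$ inner product. Let $\Pi_0$ subtract the means. The gradient of $f(w)=\F(\mu^\infty+w)$ is
\[
\mathcal N(w)=\Pi_0\bigl(U[\mu^\infty+w]+\tau\log(\mu^\infty+w)\bigr).
\]
It vanishes at zero and is analytic by Lemma~\ref{lem:second}. The map $w\mapsto\Pi_0(w/\mu^\infty)$ is an isomorphism of $\mathcal X$, with inverse $a\mapsto(\mu_v^\infty(a_v-\int a_v\,d\mu^\infty_v))_v$. The derivative of $\Pi_0U$ is compact, by the Lipschitz bound in (U2). Thus $\mathcal N'(0)$ is Fredholm of index zero.

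If $\mu$ is weakly close to $\mu^\infty$, then $\hat\mu$ is uniformly close to it, so we may apply the inequality at $\hat\mu$. The gradient there is $\Pi_0(U[\hat\mu]-U[\mu])$. By (U2) and \eqref{eq:lsi}, its norm is at most $C\D(\mu)^{1/2}$. With \eqref{eq:gibbs}, this gives $g\le C(\D+\D^{1/(2\gamma)})$ whenever $\mu_t$ lies in a fixed weak neighborhood $\mathcal O$ of $\mu^\infty$. If also $g\le1$, then considering $\D\le1$ and $\D>1$ separately yields $g^\gamma\le C\D^{1/2}$.

\textbf{Step 3: Finite length.}
The distance $\mathbf d(\mu,\nu)=\max_vW_1(\mu_v,\nu_v)$ metrizes weak convergence. Testing \eqref{eq:flow} against Lipschitz functions bounds the $\mathbf d$-speed of the flow by $\D^{1/2}$. While $\mu_t\in\mathcal O$ and $0<g\le1$,
\[
-\tfrac{d}{dt}g^{1-\gamma}=(1-\gamma)g^{-\gamma}\D\ge C^{-1}\D^{1/2}.
\]
If $g$ reaches zero, the flow is constant from then on. So for large $n$, from time $t_n$ until the first exit from $\mathcal O$,
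\[
\mathbf d(\mu_t,\mu^\infty)\le\mathbf d(\mu_{t_n},\mu^\infty)+Cg(t_n)^{1-\gamma}.
\]
The right side tends to zero as $n\to\infty$. Hence for large $n$ there is no exit, and $\mu_t\to\mu^\infty$ weakly. Then $R(\mu_t,\mu^\infty)\to0$, and the identity in \eqref{eq:eq} gives $H(\mu_t|\mu^\infty)\to0$.
\end{proof}

\section{Global Equilibrium At and Above the Threshold}\label{sec:b}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\textbf{Step 1: Convexity.}
Consider a segment between two families of positive continuous densities. At a point $\mu$ of the segment, write its direction as $(a_v\mu_v)$ and put $x_v=\|a_v\|_{L^2(\mu_v)}$. The second derivative of $H(\cdot|m)$ is $|x|^2$. By Lemma~\ref{lem:second},
\begin{equation}\label{eq:conv}
\ddot\E\ge-\eps\,x^\top Q(\sigma)x\qquad\text{for some $\sigma$ with }0\le\sigma_e\le\eta_e(\mu_u,\mu_v).
\end{equation}
If $\tau>\tau_c$, it follows that $\F-\delta H(\cdot|m)$ is convex on positive continuous densities, with $\delta=\tau-\tau_c$.

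Let $\K$ be the set of families of probability densities with values in $[e^{-B/\tau},e^{B/\tau}]$ and Lipschitz constants at most $e^{B/\tau}B'/\tau$. It is convex and compact in the uniform norm, and it contains every Gibbs family. Each $\eta_e$ is continuous on $\K$. By the strict part of Lemma~\ref{lem:corr}, $\theta'_e:=\max_\K\eta_e<\theta_e$. If $\tau=\tau_c$, put $\delta=\tau-\eps\Lambda(\theta')$, which is positive by Lemma~\ref{lem:Lambda}(i). By \eqref{eq:conv}, $\F-\delta H(\cdot|m)$ is then convex on $\K$.

In both cases, for $\nu,\nu'\in\K$,
\begin{equation}\label{eq:strong}
\F(\nu')\ge\F(\nu)+\langle U[\nu]+\tau\log\nu,\ \nu'-\nu\rangle+\delta H(\nu'|\nu).
\end{equation}
All equilibria lie in $\K$, and the linear term vanishes when $\nu$ is one of them. Applying \eqref{eq:strong} in both directions shows that there is at most one. By Lemma~\ref{lem:wp} there is exactly one, $\mu^*$, and it minimizes $\F$. If $\tau>\tau_c$, we may also take $\nu=\mu^*$ and $\nu'=\mu_t$ in \eqref{eq:strong}, which gives the stated entropy bound.

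\textbf{Step 2: A global gradient inequality.}
Let $\mu$ be arbitrary. Apply \eqref{eq:strong} with $\nu=\hat\mu$ and $\nu'=\mu^*$. Modulo constants, $\tau\log\hat\mu=-U[\mu]$. By (U2) and Pinsker's inequality,
\[
\F(\hat\mu)-\F(\mu^*)\le\frac L2\|\mu-\hat\mu\|\,\|\hat\mu-\mu^*\|-\frac\delta2\|\hat\mu-\mu^*\|^2
\le\frac{L^2}{8\delta}\|\mu-\hat\mu\|^2\le\frac{L^2}{4\delta}H(\mu|\hat\mu).
\]
Adding \eqref{eq:gibbs} and using \eqref{eq:lsi}, we obtain $\D(\mu)\ge\kappa(\F(\mu)-\F(\mu^*))$. Lemma~\ref{lem:wp} and Gr\"onwall's inequality give \eqref{eq:rate}.
\end{proof}

\section{Spurious Equilibria Below the Threshold}\label{sec:c}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Since $\tau<\tau_c$, continuity allows us to choose $0<\sigma_e<\theta_e$ with $\eps\lambda_{\max}(Q(\sigma))>\tau$. Put $J_e=\artanh\sigma_e$.

\textbf{Step 1: A two-point model.}
Give each node the space $\{-1,1\}$ with its uniform reference measure, and each edge the cost $-\eps J_e\xi\xi'$. Parametrize measures by their means $y\in[-1,1]^V$, and call the free energy $f_0(y)$. It is even. Its minimizers lie in the open cube, because the energy is Lipschitz and the entropy has infinite slope at the boundary.

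In the open cube the spaces $L^2_0$ are one-dimensional. So \eqref{eq:exact} gives exactly
\[
\ddot T_e=-\eps\,q_{\sigma'}\Bigl(\frac{\dot y_u}{\sqrt{1-y_u^2}},\frac{\dot y_v}{\sqrt{1-y_v^2}}\Bigr),
\]
where $\sigma'$ is the correlation of $\xi$ and $\xi'$ under the optimal plan. That plan has odds ratio $\exp(4J_e)>1$. Hence $\sigma'>0$, and $\partial_{y_u}\partial_{y_v}T_e<0$. At $y=0$ we have $p=1+\sigma_e\xi\xi'$ and $\sigma'=\sigma_e$. The Hessian of $f_0$ at zero is therefore $\tau I-\eps Q(\sigma)$, so zero is not a minimizer.

We claim that no minimizer $y$ has a zero coordinate. Integrate the mixed derivative over $[-s,s]\times[-t,t]$ and use $T_e(-s,-t)=T_e(s,t)$. This gives $T_e(s,t)\le T_e(s,-t)$ for $s,t\ge0$. So $\bar y=(|y_v|)_v$ is also a minimizer, and it is nonzero. If it has a zero coordinate, connectedness provides a node $v$ with $\bar y_v=0$ and a neighbor at which $\bar y$ is positive. Each $T_e$ has zero gradient at the origin and negative mixed derivative, and the entropy has zero derivative at $y_v=0$. Thus $\partial_{y_v}f_0(\bar y)<0$, which is impossible. The claim follows.

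Fix a node $o$ and replace its reference measure by the one proportional to $e^{\lambda\xi}$, with $\lambda>0$. Call the resulting reference family $m^\infty$. Up to an additive constant, the free energy becomes $f(y)=f_0(y)-\tau\lambda y_o$. By evenness and the claim, $f_0$ has minimizers with either sign of $y_o$, and $\min_{y_o=0}f_0>\min f_0$. Hence for small $\lambda$,
\begin{equation}\label{eq:wells}
\min f\ <\ \min_{y_o\le0}f\ <\ \min_{y_o=0}f .
\end{equation}

\textbf{Step 2: Realization by closed curves.}
Identify $\xi=1,-1$ with the points $\zeta=0,\pi$ of $\R/2\pi\mathbb Z$. Choose smooth functions $z_v^n$ on this circle, bounded by $1/n$ and supported within $1/n$ of $\{0,\pi\}$. Require their total variations near $0$ and near $\pi$ to be $n\,m_v^\infty(1)$ and $n\,m_v^\infty(-1)$. For fixed radii $R_v>0$, let $M^n_v$ be the embedded curve
\[
\Gamma^n_v(\zeta)=\bigl(R_v\cos\zeta,\ R_v\sin\zeta,\ z^n_v(\zeta)\bigr).
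\]
In the parameter $\zeta$, its normalized length measure $m_v^n$ converges weakly to $m^\infty_v$.

For general $\theta$, take $R_v=1$ and $c_e(\zeta,\zeta')=-\eps J_e\cos(\zeta-\zeta')$. Then \eqref{eq:cross} holds, because $4J_e<r_e$.

If $\theta$ has the form \eqref{eq:diam}, choose $R_v<D_v/2$ with $R_v^2>\eps J_e$ for all edges into $v$. For $e=(u,v)$, choose $\beta_e$ with $R_v^2\cos\beta_e=\eps J_e$, and define $\Phi_e(\Gamma_u^n(\zeta))=\Gamma_v^n(\zeta+\beta_e)$. These maps are diffeomorphisms, and $M_v^n$ has diameter at most $D_v$ for large $n$. The quadratic costs converge uniformly to $R_v^2(1-\cos(\zeta+\beta_e-\zeta'))$.

In both cases, the limiting cost on $\{0,\pi\}^2$ is $-\eps J_e\xi\xi'$ plus a constant. We absorb all additive constants into $f$.

\textbf{Step 3: Persistence of the barrier.}
Let $\F_n$ be the free energy of the $n$th system, and put $\ell(\mu)=\int\cos\zeta\,d\mu_o$. For every closed set $I\subset\R$,
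\begin{equation}\label{eq:liminf}
\liminf_n\ \inf_{\ell(\mu)\in I}\F_n(\mu)\ \ge\ \inf_{y_o\in I}f(y).
\end{equation}
Indeed, take a weakly convergent subsequence of almost minimizers with bounded free energies. Their transport energies converge, since $T$ is weakly continuous in the marginals and is $1$-Lipschitz in the cost for the uniform norm. Relative entropy is jointly weakly lower semicontinuous. The limit thus has finite entropy relative to $m^\infty$, so it is supported on $\{0,\pi\}$, and \eqref{eq:liminf} follows.

Conversely, let $y\in(-1,1)^V$. Extend its densities with respect to $m^\infty$ to positive continuous functions on the circle, and normalize them against $m^n$. The resulting families satisfy $\F_n\to f(y)$ and $\ell\to y_o$.

By \eqref{eq:wells} and the continuity of $f$, the following hold for large $n$. First, $\inf_{\ell\le0}\F_n>\min\F_n$. Second, the set of positive continuous densities with
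\[
\ell(\mu)<0\qquad\text{and}\qquad\F_n(\mu)<\inf_{\ell=0}\F_n
\]
is nonempty. It is open in the uniform norm. Along a trajectory starting in this set, $\F_n$ does not increase and $\ell$ is continuous, so $\ell$ never reaches zero. The limit supplied by part (a) has $\ell\le0$, and is therefore not a minimizer.
\end{proof}

\textbf{Significance for Counterfactuals.}
The construction works on every graph, including a tree. Failure of the flow therefore does not require a cycle of conflicting mechanisms. For strong interactions, the relevant graph invariant is the density $\rho$ of the densest subgraph.

\section{Algorithmic Realization with Finitely Many Particles}

Assume now that the costs are smooth. Place $N$ particles at each node, and let $z^k$ be the family of their empirical measures at step $k$. Each particle $X$ at node $v$ moves to
\begin{equation}\label{eq:alg}
\exp_X\bigl(-h\nabla U_v[z^k](X)+\sqrt{2\tau h}\,\xi\bigr),
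\end{equation}
where the $\xi$ are conditionally independent standard Gaussian tangent vectors. For $\tau=\eps$ this is Algorithm~1 of \cite{WXL}, written on a manifold and with exact Sinkhorn potentials. Fix an integer $s>4+\frac12\max_v\dim M_v$, and put $|w|_*^2=\sum_v\|w_v\|_{H^{-s}}^2$.

\begin{theorem}[Error Bound Uniform in Time]\label{thm:particles}
Consider a system in $\Sys(\theta)$ with smooth costs, and let $\tau>\tau_c$. For all initial positions, all $N\ge1$, $h\in(0,1]$ and $k\ge0$,
\[
\frac1{|V|}\,\mathbb E\,|z^k-\mu^*|_*^2\le C\Bigl(e^{-\kappa kh/2}+\frac1N+h^2\Bigr).
\]
The constant depends only on $\eps,\tau,s$, the list of manifolds used, a lower bound for $\tau-\tau_c$, and upper bounds for the $r_e$, the weighted degrees and finitely many derivatives of the costs.
\end{theorem}

\begin{proof}
Differentiating \eqref{eq:sch} in space bounds all derivatives of the potentials and of $p$, uniformly in the marginals. The right sides of \eqref{eq:lin} therefore have $C^j$ norms at most $C_j\|\dot\nu\|_{H^{-s}}$ and $C_j\|\dot\mu\|_{H^{-s}}$. The argument for (U2) now gives, for every $j$:
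\begin{enumerate}
\item[(U3)] $\|\nabla U_v[\mu]\|_{C^j}\le C_j$ and $\bigl(\sum_v\|\nabla(U_v[\mu]-U_v[\nu])\|_{C^j}^2\bigr)^{1/2}\le C_j|\mu-\nu|_*$.
\end{enumerate}
In particular, $\mu^*$ is smooth with uniform bounds.

Given a solution $\mu_t$, let $S_{t,t'}$ be the evolution operator of the linear equation obtained by freezing the potentials $U[\mu_t]$ in \eqref{eq:flow}. It acts node by node, and its coefficients are uniformly smooth in space. By the usual parabolic energy estimates for the adjoint equation, $S_{t,t'}$ is bounded on $H^{-s}$ and on $L^2$ over bounded time intervals, and $S_{1,0}$ is bounded from $H^{-s}$ to $L^2$. These bounds do not depend on the solution.

\textbf{Step 1: Contraction toward equilibrium.}
The difference $w_t=\mu_t-\mu^*$ satisfies
\[
w_t=S_{t,0}w_0+\int_0^tS_{t,t'}\,\nabla\cdot\bigl(\mu^*\nabla(U[\mu_{t'}]-U[\mu^*])\bigr)\,dt' .
\]
By (U3), the divergence has $L^2$ norm at most $C|w_{t'}|_*$, where $L^2$ norms are square-summed over nodes. Gr\"onwall's inequality gives $|w_t|_*\le C|w_0|_*$ for $t\le1$. The same formula then gives $\|w_1\|_{L^2}\le C|w_0|_*$. Relative entropy is bounded by the $\chi^2$ divergence, and $\mu^*_v\ge e^{-B/\tau}$. So \eqref{eq:eq} yields $\F(\mu_1)-\F(\mu^*)\le C|w_0|_*^2$. By Theorem~\ref{thm:main}(b) and Pinsker's inequality, $|w_t|_*^2\le Ce^{-\kappa t}|w_0|_*^2$ for $t\ge1$. Hence there is $T_0\ge1$ such that, for every initial family, including empirical ones,
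\begin{equation}\label{eq:contract}
|\mu_t-\mu^*|_*\le e^{-\kappa t/4}\,|\mu_0-\mu^*|_*\qquad(t\ge T_0).
\end{equation}

\textbf{Step 2: Error over a bounded time.}
Condition on the initial positions. Let $\mu_t$ start from $z^0$, and put $t_k=kh$. Write $\mathcal L^\mu f=\tau\Delta f-\nabla U[\mu]\cdot\nabla f$, and recall that $H^s\subset C^4$. Expand a test function to fourth order along the geodesic in \eqref{eq:alg}. Odd Gaussian moments vanish, so
\[
z^{k+1}=z^k+h(\mathcal L^{z^k})^*z^k+Z^k+O\bigl(h^2|V|^{1/2}\bigr)
\]
in the norm $|\cdot|_*$, where $Z^k$ is $z^{k+1}$ minus its conditional mean. The particles move conditionally independently, and $\|\delta_x-\delta_y\|_{H^{-s}}\le C\operatorname{dist}(x,y)$. Hence $\mathbb E|Z^k|_*^2\le C|V|h/N$.

The linear evolution satisfies
\[
S_{t_{k+1},t_k}z^k=z^k+h(\mathcal L^{\mu_{t_k}})^*z^k+O\bigl(h^2|V|^{1/2}\bigr).
\]
To see this, write the increment against a test function $f$ as $\int_{t_k}^{t_{k+1}}\langle\mathcal L^{\mu_t}f,S_{t,t_k}z^k\rangle\,dt$. Replace $\mu_t$ by $\mu_{t_k}$, using (U3) and $|\mu_t-\mu_{t_k}|_*\le Ch|V|^{1/2}$. Then replace $S_{t,t_k}z^k$ by $z^k$, using the weak equation with the $C^2$ test function $\mathcal L^{\mu_{t_k}}f$.

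Subtracting the two expansions gives
\[
z^{k+1}-S_{t_{k+1},t_k}z^k=h\nabla\cdot\bigl(z^k\nabla(U[z^k]-U[\mu_{t_k}])\bigr)+Z^k+O\bigl(h^2|V|^{1/2}\bigr).
\]
By (U3), the first term on the right has norm at most $Ch|z^k-\mu_{t_k}|_*$. Apply $S_{t_n,t_{k+1}}$ and sum over $k<n$. The left side telescopes to $z^n-\mu_{t_n}$. The operators are deterministic, so the terms containing $Z^k$ are orthogonal in mean square. Put $a_k=(\mathbb E|z^k-\mu_{t_k}|_*^2)^{1/2}$. For $t_n\le T_0+1$ we obtain
\[
a_n\le Ch\sum_{k<n}a_k+C|V|^{1/2}(h+N^{-1/2}).
\]
The discrete Gr\"onwall inequality gives $a_n\le C|V|^{1/2}(h+N^{-1/2})$.

\textbf{Step 3: Iteration.}
Let $n=\lceil T_0/h\rceil$ and $b_k=(\mathbb E|z^k-\mu^*|_*^2)^{1/2}$. Restart Step~2 at step $k$ and use \eqref{eq:contract}. This gives
\[
b_{k+n}\le e^{-\kappa nh/4}\,b_k+C|V|^{1/2}(h+N^{-1/2}).
\]
We have $T_0\le nh\le T_0+1$, and $b_k\le C|V|^{1/2}$ for all $k$. Iterating and squaring proves the theorem.
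\end{proof}

The order $1/N$ is already attained by independent particles. An appendix of \cite{WXL} suggests that the required sample size grows exponentially with the first Betti number. In the regime and norm of Theorem~\ref{thm:particles}, the bound per node does not depend on that number.

\begin{remark}[Interventions and Data Terms]
For $\tau>\tau_c$, the proofs of Theorem~\ref{thm:main}(b) and Theorem~\ref{thm:particles} use only the convexity of $\E+\tau_cH(\cdot|m)$ together with (U1), (U2) and, for particles, (U3). They remain valid, with new constants, after adding to $\E$ a convex functional whose first variation has these properties. This covers edges to additional nodes clamped by an intervention, since \eqref{eq:hess} is proved with $\sigma=0$ when one marginal is fixed. It also covers the likelihood term of \cite{CZHS} on the torus, with a smooth positive observation kernel. After rescaling the costs, their estimator is a unit-weight path on $n$ nodes with $\tau=\eps$. Thus $\tau-\tau_c>\tau/n$, and the fully discrete scheme satisfies Theorem~\ref{thm:particles} without annealing or added diffusion.
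\end{remark}

\section{Conclusion and Future Work}

Every trajectory of the Entropic Sheaf Laplacian converges to an equilibrium. That equilibrium is guaranteed to be optimal throughout $\Sys(\theta)$ exactly when $\tau\ge\eps\Lambda(\theta)$, and the free energy then converges exponentially. Strictly above the threshold, and for smooth costs, the particle algorithm stays accurate for all time.

\textbf{Future Directions.}
The threshold is sharp for the class $\Sys(\theta)$, but an individual system may have a unique equilibrium at lower diffusivity. It would be useful to find the threshold for a prescribed geometry. We do not claim that the rate $\kappa$ is sharp, and it deteriorates exponentially as $\eps$ or $\tau$ tends to zero. Noncompact state spaces and mechanisms depending jointly on several parents remain to be treated.

\appendix
\section{Proof of Lemma~\ref{lem:wp} (Well-Posedness and Dissipation)}\label{app}

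We use the classical theory of $\partial_t\nu=\nabla\cdot(\nu b)+\tau\Delta\nu$ with bounded measurable drift $b$ \cite{Aro,SC}. On a closed connected manifold, this equation has a Markov fundamental solution $S_{t,t'}$ with two-sided Gaussian bounds on bounded time intervals. The solution starting from a probability measure is weakly continuous at $t=0$, and is positive and jointly continuous for $t>0$. It belongs to $L^2_{\rm loc}((0,\infty);H^1)$ and has time derivative in $L^2_{\rm loc}((0,\infty);H^{-1})$. We also use the heat kernel estimate
\[
\|e^{\tau t\Delta}\nabla\cdot Y\|_{L^p}\le Ct^{-1/2}\|Y\|_{L^p},\qquad p\in\{1,\infty\},\quad 0<t\le1 .
\]

\textbf{Existence and uniqueness.}
Testing against solutions of the backward heat equation shows that any weakly continuous distributional solution with densities satisfies
\begin{equation}\label{eq:duh}
\nu_t=e^{\tau t\Delta}\nu_0+\int_0^te^{\tau(t-t')\Delta}\nabla\cdot(\nu_{t'}b_{t'})\,dt' .
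\end{equation}
Consider the $L^1$-continuous curves of families of probability densities on $(0,t_*]$, with the complete metric $\sup_t\|\mu_t-\mu'_t\|$. Send a curve $\mu$ to the linear solution $\nu$ with drift $\nabla U[\mu_t]$ and the prescribed initial data. By \eqref{eq:duh}, (U1) and (U2),
\[
\sup_t\|\nu_t-\nu'_t\|\le C\sqrt{t_*}\,\Bigl(\sup_t\|\nu_t-\nu_t'\|+\sup_t\|\mu_t-\mu_t'\|\Bigr).
\]
The map is therefore a contraction for some $t_*>0$ independent of the initial data. Iteration gives a global solution with the regularity listed above. The same estimate applied to two solutions proves uniqueness.

\textbf{Dissipation.}
On compact subintervals of $(0,\infty)$, the densities are bounded above and away from zero. The $H^1$--$H^{-1}$ chain rule gives $\frac d{dt}H(\mu_t|m)=\langle\log\mu_t,\partial_t\mu_t\rangle$. For the energy,
\[
\E(\mu_{t'})-\E(\mu_t)=\int_0^1\bigl\langle U[\mu_t+a(\mu_{t'}-\mu_t)],\ \mu_{t'}-\mu_t\bigr\rangle\,da .
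\]
By (U1) and (U2), $U$ is bounded and continuous from $L^1$ to $H^1$ modulo constants. Also, $\mu_t$ is locally absolutely continuous in $H^{-1}$. So $\E(\mu_t)$ is locally absolutely continuous, with derivative $\langle U[\mu_t],\partial_t\mu_t\rangle$. Adding the two derivatives and using \eqref{eq:flow} gives $\frac d{dt}\F(\mu_t)=-\D(\mu_t)$.

It remains to consider $t=0$. The data processing inequality for $S_{t,0}$ gives, at each node,
\[
\KL(\mu_{v,t}|m_v)\le\KL(\mu_{v,0}|m_v)+\log\|S_{t,0}1\|_\infty .
\]
By \eqref{eq:duh} in $L^\infty$, $\|S_{t,0}1\|_\infty\to1$ as $t\to0$. Since $\E$ is weakly continuous, $\limsup_{t\to0}\F(\mu_t)\le\F(\mu_0)$. Thus $\F(\mu_t)$ is nonincreasing on $[0,\infty)$.

\textbf{Minimizers.}
A minimizer exists by weak compactness and lower semicontinuity. Along the flow starting from a minimizer, $\F$ is constant. By \eqref{eq:lsi}, $\mu_t=\hat\mu_t$ for almost every $t>0$. Letting $t\to0$ through such times and using (U1) gives $\mu_0=\hat\mu_0$. \qed

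\begin{thebibliography}{99}
\bibitem{Aro} D.~G. Aronson. Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa}, 22, 1968.
\bibitem{CCL} G. Carlier, L. Chizat and M. Laborde. Displacement smoothness of entropic optimal transport. arXiv:2210.00225.
\bibitem{Cha} M. Charikar. Greedy approximation algorithms for finding dense components in a graph. \emph{APPROX}, 2000.
\bibitem{CRW} F. Chen, Z. Ren and S. Wang. Uniform-in-time propagation of chaos for mean field Langevin dynamics. arXiv:2212.03050.
\bibitem{Chi} L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. \emph{Trans. Mach. Learn. Res.}, 2022.
\bibitem{CCF} L. Chizat, M. Colombo and X. Fern\'andez-Real. Convergence of drift-diffusion PDEs arising as Wasserstein gradient flows of convex functions. arXiv:2507.12385.
\bibitem{CZHS} L. Chizat, S. Zhang, M. Heitz and G. Schiebinger. Trajectory inference via mean-field Langevin in path space. \emph{NeurIPS}, 2022. arXiv:2205.07146.
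\bibitem{CJS} B. Choi, S. Jeong and G. Seo. Wasserstein--\L ojasiewicz inequalities and asymptotics of McKean--Vlasov equation. arXiv:2511.23361.
\bibitem{DG} S. Di Marino and A. Gerolin. An optimal transport approach for the Schr\"odinger bridge problem and convergence of Sinkhorn algorithm. \emph{J. Sci. Comput.}, 85, 2020.
\bibitem{FM} P.~M.~N. Feehan and M. Maridakis. \L ojasiewicz--Simon gradient inequalities for analytic and Morse--Bott functions on Banach spaces. \emph{J. Reine Angew. Math.}, 765, 2020. arXiv:1510.03817.
\bibitem{HS} R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. \emph{J. Stat. Phys.}, 46, 1987.
\bibitem{Hopf} E. Hopf. An inequality for positive linear integral operators. \emph{J. Math. Mech.}, 12, 1963.
\bibitem{LW} P.-L. Loh and A. Wibisono. Concavity of reweighted Kikuchi approximation. \emph{NeurIPS}, 2014. arXiv:1410.7098.
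\bibitem{MK} J.~M. Mooij and H.~J. Kappen. Sufficient conditions for convergence of the sum-product algorithm. \emph{IEEE Trans. Inform. Theory}, 53, 2007.
\bibitem{NWS} A. Nitanda, D. Wu and T. Suzuki. Convex analysis of the mean field Langevin dynamics. \emph{AISTATS}, 2022.
\bibitem{SKZ} A. Saade, F. Krzakala and L. Zdeborov\'a. Spectral clustering of graphs with the Bethe Hessian. \emph{NeurIPS}, 2014.
\bibitem{SC} L. Saloff-Coste. Uniformly elliptic operators on Riemannian manifolds. \emph{J. Differential Geom.}, 36, 1992.
\bibitem{SS} K. Schuh and I. Souttar. Conditions for uniform in time convergence: applications to averaging, numerical discretisations and mean-field systems. Preprint, 2024.
\bibitem{Sim} L. Simon. Asymptotics for a class of non-linear evolution equations, with applications to geometric problems. \emph{Ann. of Math.}, 118, 1983.
\bibitem{SWN} T. Suzuki, D. Wu and A. Nitanda. Convergence of mean-field Langevin dynamics: time-space discretization, stochastic gradient, and variance reduction. \emph{NeurIPS}, 2023.
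\bibitem{WF} Y. Watanabe and K. Fukumizu. Loopy belief propagation, Bethe free energy and graph zeta function. arXiv:1103.0605.
\bibitem{WH} W. Wiegerinck and T. Heskes. Fractional belief propagation. \emph{Advances in Neural Information Processing Systems 15}, 2003.
\bibitem{WXL} R. Wu, H. Xie and Y. Li. Cohomological obstructions to global counterfactuals: a sheaf-theoretic foundation for generative causal models. arXiv:2603.17384.
\end{thebibliography}

\end{document}
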